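# What Does It Cost to Learn When to Defer? Sharp Regret with Congested Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) backed by a queue of human experts must learn which of its answers to trust, using labels that arrive only after a deferral and a wait. For this problem, with $K$ confidence levels and horizon $T$, Saketos et al. (2026) proved regret bounds of order $K\log T/\gamma$ under a separation $\gamma$ and $\sqrt{KT\log T}$ in general. Their upper and lower bounds differ by a logarithmic factor in the worst case, and they match the optimal coefficient of $\log T$ only when no queue can form. We close both gaps with one algorithm, `KL-PBD+`, which they tested but did not analyze. It attains the optimal coefficient on every instance, for every service law and without a separation assumption. Its worst-case regret is $O(\sqrt{KT})$. For a single expert with service rate $\mu$, rescaling its confidence budgets improves the leading term to $\sqrt{K\mu T}$, and a new lower bound shows that this order is exact.

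## 1 Introduction

When an LLM is unsure of an answer, it can hand the query to a human expert. Doing so removes the risk of an error and eventually reveals whether the LLM was right. It also delays every query deferred afterwards. The value of a place in the queue therefore depends on how often later queries will need one, which in turn depends on accuracies that have yet to be learned.

Saketos et al. (2026) model this interaction as a finite-horizon control problem. Their algorithm, `KL-PBD`, acts optimally for lower confidence bounds on the accuracies. Their analysis leaves three questions. Can their instance-dependent lower bound be attained when there is congestion? Is the factor $\sqrt{\log T}$ in their worst-case bound necessary? How does the minimax regret depend on the service rate $\mu$, which is absent from the leading term of their upper bound and enters their lower bound as $\mu^3$? This paper answers these questions.

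(a) We prove that `KL-PBD+` attains the instance-dependent lower bound with its exact constant on every instance, including those with ties. When the constant is zero, the regret is bounded (Theorem 1).

(b) We give finite-time bounds for the same algorithm. The gap-dependent bound has $\log(e+\omega_jT\gamma^2)$ in place of $\log T$, where $\omega_j$ is the frequency of level $j$. The worst-case bound has no logarithm in its leading term (Theorems 2 and 3).

(c) We introduce a capacity-aware version of the confidence budget and prove a lower bound that matches its leading term for a single expert. With balanced levels and long horizons, the minimax regret is of order $\sqrt{K\mu T}$ (Theorems 3 and 4).

(d) We show that `KL-PBD` itself is neither asymptotically optimal nor minimax optimal, so no reanalysis of it could give these results (Proposition 1).

## 2 Related Work

**Deferral under congestion.** The closest work is Saketos et al. (2026). The model, the algorithms `KL-PBD` and `KL-PBD+`, and the instance-dependent lower bound are theirs. We also use four of their ideas: a median recursion for the value increments, charging model updates to the total variation of the confidence bounds, counting pending labels, and clipping the estimate near the truth. Lykouris and Weng (2024) study learning with congested human review against a different benchmark, with scheduling under the learner's control.

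**Asymptotic and minimax optimality in bandits.** Exact logarithmic constants go back to Lai and Robbins (1985). Dividing by the sample count inside the logarithm is the idea behind MOSS (Audibert and Bubeck, 2009) and KL-UCB+ (Garivier and Cappé, 2011). Honda (2019) proved KL-UCB+ asymptotically optimal. Ménard and Garivier (2017) and Garivier et al. (2022) obtain both kinds of optimality for related indices, and our deviation bounds adapt arguments from this line of work. Achab et al. (2018) compare each arm with a known threshold, which corresponds here to immediate service. Under congestion, the threshold is unknown and varies with the queue.

**Admission control and general MDPs.** Weber et al. (2024) learn admission control with unknown arrival rates and known rewards. In a time-allocation problem, Boursier et al. (2021) use the fact that unprofitable tasks do not affect the optimal threshold. Lemma 2(iii) is a quantitative analogue for queues. Boone (2025) gives an asymptotically optimal algorithm for general communicating Markov decision processes (MDPs). We exploit the known dynamics and the sharing of accuracies across queue states to obtain an explicit constant together with the minimax rate.

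## 3 Problem formulation and optimal deferral

### 3.1 System model

We use the model of Saketos et al. (2026). The pairs $(J_t,Y_t)$ are i.i.d. The confidence level $J_t\in\{0,\dots,K\}$ has law $\omega$, and $J_t=0$ means that no query arrives. The label $Y_t\in\{0,1\}$ records whether the LLM is right. The accuracies $h^\star_j=\mathbb P(Y_t=1\mid J_t=j)$, $j\in[K]$, are unknown. We discard levels with $\omega_j=0$.

After seeing $J_t$, the learner accepts the answer ($A_t=0$) or defers the query ($A_t=1$). Deferral requires $J_t\ne0$ and $B_t<\bar B$, where the queue length satisfies
$$B_1=0,\qquad B_{t+1}=(B_t+A_t-C_t)^+ .$$
The service capacities $C_t$ are i.i.d. nonnegative integers, independent of the queries, with $\mu:=\mathbb P(C_t\ge1)>0$. A label is revealed only when its query is served. The service order is arbitrary, except that it cannot depend on unrevealed labels.

Round $t$ costs $c_{\rm hold}B_t+c_{\rm exp}A_t+c_e(1-A_t)(1-Y_t)$, where $c_{\rm hold},c_{\rm exp}\ge0$, $c_e>0$, and $Y_t=1$ if $J_t=0$. The terminal cost is $D(B_{T+1})$, where $D(b)=0$ for $b\le0$ and
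$$D(b)=c_{\rm hold}\,b+\mathbb E[D(b-C_1)]\qquad(b\ge0).\tag{1}$$
All parameters other than $h^\star$ are known. Appendix B.7 relaxes this assumption.

### 3.2 Optimal deferral policy

It is convenient to measure what a policy saves over accepting every answer. Define
$$\sigma(b):=1-\frac{c_{\rm exp}+D(b+1)-D(b)-c_{\rm hold}}{c_e},\qquad \tau:=\sigma(0)=1-\frac{c_{\rm exp}+(1-\mu)c_{\rm hold}/\mu}{c_e}.$$

**Lemma 1 (Savings).** *The function $\sigma$ is nonincreasing. The expected total cost of any algorithm is*
$$c_eT\sum_{j=1}^K\omega_j(1-h_j^\star)-c_e\,\mathbb E\sum_{t=1}^TA_t\big(\sigma(B_t)-h^\star_{J_t}\big).$$

We call $\sum_tA_t(\sigma(B_t)-h^\star_{J_t})$ the *savings*. Let $G_t^h(b)$ be the largest expected savings from round $t$ onward, starting at $B_t=b$, when the accuracy vector is $h$. Set $G^h_t(b):=G^h_t(0)$ for $b<0$. Dynamic programming gives $G^h_{T+1}=0$ and
$$
\begin{aligned}
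\tau_t^h(b)&:=\sigma(b)+\mathbb E\big[G^h_{t+1}(b+1-C_1)-G^h_{t+1}(b-C_1)\big]\quad(0\le b<\bar B),\\
G_t^h(b)&=\mathbb E\big[G^h_{t+1}(b-C_1)\big]+\sum_{j=1}^K\omega_j\big(\tau_t^h(b)-h_j\big)^+\quad(0\le b\le\bar B),
\end{aligned}\tag{2}
$$
with $\tau_t^h(\bar B):=-\infty$. It is optimal to defer exactly when $h_{J_t}<\tau^h_t(B_t)$. Inequalities between vectors are read coordinatewise.

**Lemma 2 (Thresholds).** *Let $h,h'\in[0,1]^K$, $\delta\ge0$, $t\le T$ and $0\le b<\bar B$.*

*(i) The threshold $\tau_t^h(b)$ is nonincreasing in $b$ and lies in $[\sigma(b)-1,\sigma(b)]$. It decreases to a limit $\bar\tau^h(b)$ as $T-t\to\infty$.*

*(ii) If $h'\le h+\delta$, then $\tau_t^{h'}(b)\le\tau_t^h(b)+\delta$. The increment $G_t^h(b)-G_t^h(b+1)$ lies in $[0,1]$ and is $1$-Lipschitz in $h$ for $\|\cdot\|_\infty$.*

*(iii) If $h'_j\ge\min\{h_j,\bar\tau^h(0)\}-\delta$ for every $j$, then*
$$\tau_t^{h'}(b)\ge\bar\tau^h(b)-\delta,\qquad \tau_t^{h'}(0)\ge\bar\tau^h(0)-(1-\mu)\delta .$$

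Parts (i) and (ii) restate results of Saketos et al. (2026). Part (iii) is the additional fact behind Theorem 1. Underestimating a level is harmless as long as the estimate stays above $\bar\tau^h(0)$, and the empty-queue threshold absorbs at most a fraction $1-\mu$ of any further error.

If $\tau\le0$, no threshold rule ever defers and there is nothing to learn. We assume $\tau>0$ throughout, which implies $\bar\tau^h(0)\ge\mu\tau>0$ (Appendix A). Define the *effective buffer* and the *effective capacity* by
$$\beta:=\#\{0\le b<\bar B:\sigma(b)>0\},\qquad \nu:=\mathbb E[\min\{C_1,\beta\}].$$
By Lemma 2(i), a threshold rule defers only when $B_t<\beta$, whichever vector in $[0,1]^K$ it uses. We have $1\le\beta\le\bar B$. For a single expert, meaning $C_t\sim\operatorname{Bernoulli}(\mu)$, we have $\nu=\mu$, and $\beta\le\lceil\mu c_e/c_{\rm hold}\rceil$ if $c_{\rm hold}>0$.

### 3.3 Learning problem and regret decomposition

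The regret $R_T(\pi;h^\star)$, or $R_T$, is the expected total cost of algorithm $\pi$ minus that of the optimal policy for $h^\star$, which we call the oracle. A superscript $\star$ means $h=h^\star$, and $\bar\tau^\star:=\bar\tau^\star(0)$. The decision gap of round $t$ under $h$ is
$$\Delta_t^h:=\big(\tau_t^h(B_t)-h_{J_t}\big)^+-A_t\big(\tau_t^h(B_t)-h_{J_t}\big)\ \ge0,$$
with $\Delta^h_t:=0$ when deferral is infeasible. Let $\bar\Delta_t$ be the same expression for $h^\star$, with $\bar\tau^\star(B_t)$ in place of $\tau^\star_t(B_t)$. Saketos et al. (2026) prove versions of both relations below.

**Lemma 3 (Regret decomposition).** *For any algorithm,*
$$R_T=c_e\,\mathbb E\sum_{t=1}^T\Delta_t^{\star}\le c_e\,\mathbb E\sum_{t=1}^T\bar\Delta_t+c_e\bar B .$$

## 4 The `KL-PBD+` algorithm and its regret

### 4.1 Pessimism with a growing budget

Let $O_{j,t}$ count the level-$j$ arrivals in rounds $1,\dots,t$, and let $N_{j,t}$ count the level-$j$ labels revealed before round $t$. Let $\widehat h_{j,n}$ be the mean of the first $n$ such labels. With $\operatorname{kl}$ the Bernoulli relative entropy and $\log_+=\max\{\log,0\}$, define
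$$\ell(p,r):=\min\{q\in[0,p]:\operatorname{kl}(p,q)\le r\},\qquad g_j(n,x):=\ell\Big(\widehat h_{j,n},\frac{\log_+(x/n)}n\Big),\qquad g_j(0,x):=0 .$$
We call $r$ the *radius*.

> **Algorithm 1:** `KL-PBD+` with cap $z\in(0,1]$
>
> Set $w_j=\min\{\omega_j,z\}$ and $\alpha_j=w_j/\omega_j$ for $j\in[K]$. In each round $t=1,\dots,T$:
>
> 1. Record the new labels and observe $(B_t,J_t)$.
> 2. Set $\underline h_{j,t}=g_j(N_{j,t},\alpha_jO_{j,t})$ for every $j\in[K]$.
> 3. Defer if and only if $J_t\ne0$ and $\underline h_{J_t,t}<\tau_t^{\underline h_t}(B_t)$.

For $z=1$ this is exactly the heuristic `KL-PBD+` of Saketos et al. (2026, Appendix F), which had the lowest regret in all six of their main experiments. The cap is our addition. It accounts for the fact that a slow expert can review only part of a frequent level.

### 4.2 Regret guarantees

We begin with a fixed instance. Let
$$\mathcal L^\star:=c_e\sum_{j:\,h_j^\star>\bar\tau^\star}\frac{h_j^\star-\bar\tau^\star}{\operatorname{kl}(h_j^\star,\bar\tau^\star)} .$$

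**Theorem 1 (Instance-dependent regret).** *For every instance, every cap $z$ and every $\zeta>0$, there is a finite $k$, independent of $T$, such that Algorithm 1 satisfies*
$$R_T\le(1+\zeta)\,\mathcal L^\star\log T+k\qquad\text{for all }T\ge1 .$$
*In particular, its regret is bounded if $h_j^\star\le\bar\tau^\star$ for every $j$.*

Section 5 explains why $\mathcal L^\star$ cannot be improved. The constant $k$ from our proof can be very large, so we also give finite-time bounds. In both, $\kappa$ is a universal constant, which we have not optimized. Let $\gamma_T$ be the minimum of $1$ and the nonzero values of $|h_j^\star-\tau_t^\star(b)|$ over $j\in[K]$, $t\le T$ and $b<\bar B$. Write
$$\psi(x):=\min\{x,\sqrt x\},\qquad\Psi_T(w):=\sum_{j=1}^K\psi(w_jT),\qquad\Lambda_T:=\sum_{j=1}^K\log(1+\omega_jT).$$

**Theorem 2 (Gap-dependent regret).** *For $z=1$ and every $T\ge1$,*
$$R_T\le\kappa c_e\Bigg[\sum_{j=1}^K\min\Big\{\omega_jT,\frac{\log(e+\omega_jT\gamma_T^2)}{\gamma_T}\Big\}+\beta\Lambda_T\Bigg].$$

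**Theorem 3 (Worst-case regret).** *Suppose that $\sum_jw_j\ge\min\{\nu,1-\omega_0\}$. For every $T\ge1$ and every $h^\star$,*
$$R_T\le\kappa c_e\big[\Psi_T(w)+\beta\Lambda_T\big].$$

The choice $z=1$ is always allowed. Since $\log(1+x)\le\psi(x)$, it gives
$$R_T\le2\kappa\beta c_e\Psi_T(\omega)\le2\kappa\beta c_e\min\{T,\sqrt{KT}\}.\tag{3}$$
Choosing $z$ so that $\sum_jw_j=\min\{\nu,1-\omega_0\}$ gives
$$R_T\le\kappa c_e\big[\sqrt{K\nu T}+\beta K\log(1+T/K)\big].$$
Theorem 1 holds for both choices.

The obstacle to Theorem 1 is that $\mathcal L^\star$ prices every exploratory deferral as though the queue were empty and the thresholds known. Even $\Theta(\log T)$ rounds of exploration at a busy queue, or with distorted thresholds, can spoil the constant. We show that the expected number of such costly rounds is bounded. Appendix B.1 outlines the argument.

## 5 Lower bounds

An algorithm is *uniformly efficient* if its regret is $o(T^a)$ for every accuracy vector and every $a>0$. Saketos et al. (2026, Theorem 3) prove that every such algorithm satisfies $\liminf_TR_T/\log T\ge\mathcal L^\star$ whenever $\bar\tau^\star\in(0,1)$. The only other case here is $\bar\tau^\star=1$, where $\mathcal L^\star=0$. By Theorem 1, Algorithm 1 is uniformly efficient and, on every instance,
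$$\lim_{T\to\infty}\frac{R_T}{\log T}=\mathcal L^\star .$$

For the worst case we prove a new bound.

**Theorem 4 (Minimax lower bound).** *Let $\tau\in(0,1)$ and $T\ge1$. For every vector $w$ with $0\le w_j\le\omega_j$ and $\sum_jw_j\le\mu$,*
$$\inf_\pi\sup_{h\in[0,1]^K}R_T(\pi;h)\ge\frac{c_e\min\{\tau,1-\tau\}}{154}\,\Psi_T(w).$$

Take $w_j=\mu\omega_j$. Since $\psi(\mu x)\ge\mu\psi(x)$, this matches (3) up to a factor independent of $K$, $T$ and $\omega$. For long horizons it has $\sqrt\mu$ where the bound of Saketos et al. (2026, Theorem 4) has $\mu^3$. It also stays positive when $c_{\rm hold}=0$ and $\mu<1$, where theirs vanishes.

For a single expert, the same $w$ can be used in Theorems 3 and 4. The leading terms then agree up to a factor depending only on $\tau$. In particular, if $\omega_j=1/K$ and $\mu T\ge K\beta^2\log^2(e+T/K)$, the minimax regret is of order $c_e\sqrt{K\mu T}$. For a general service law, applying Theorem 4 to $(\mu/\nu)w$ loses a further factor of at most $\nu/\mu$.

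Finally, recall that `KL-PBD` uses the radius $\phi/N_{j,t}$, with $\phi=\log T+\log\log T$.

**Proposition 1 (Suboptimality of `KL-PBD`).** *Let $K=1$ and $c_e=1$.*

*(i) Let $\omega_1=1/2$, $\bar B=2$, $C_t\sim\operatorname{Bernoulli}(1/2)$, $c_{\rm exp}=c_{\rm hold}=1/16$ and $h^\star\in(3/4,7/8]$. Then $\mathcal L^\star=0$, but `KL-PBD` has regret at least $(h^\star-3/4)(\phi-4)/16$.*

*(ii) Let $\omega_1=\mu=1$ and $c_{\rm exp}=1/2$. The worst-case regret of `KL-PBD` is at least $(1/4-o(1))\sqrt{T\log T}$.*

## 6 Conclusion

One pessimistic deferral rule achieves both the exact logarithmic constant and the minimax rate under selective, queue-delayed feedback. On a fixed instance, congestion affects the leading term only through the empty-queue threshold. In the worst case, the regret with a single expert is governed by the number of reviews that the expert can perform.

We have not determined the best dependence on $\beta$ in the lower-order term, or the exact dependence on the batch size when several queries can be served at once.

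## References

- M. Achab, S. Clémençon and A. Garivier (2018). Profitable bandits. arXiv:1805.02908.
- J.-Y. Audibert and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.
- V. Boone (2025). Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.
- E. Boursier, T. Garrec, V. Perchet and M. Scarsini (2021). Making the most of your day: online learning for optimal allocation of time. arXiv:2102.08087.
- A. Garivier and O. Cappé (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.
- A. Garivier, H. Hadiji, P. Ménard and G. Stoltz (2022). KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR* 23.
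- J. Honda (2019). A note on KL-UCB+ policy for the stochastic bandit. arXiv:1903.07839.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- T. Lykouris and W. Weng (2024). Learning to defer in congested systems. arXiv:2402.12237.
- P. Ménard and A. Garivier (2017). A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*.
- V. Saketos, W. Réveillard, A. Proutière, S. Dalleiger and M. Xiao (2026). To defer or not to defer? Online learning with LLMs and congested experts. arXiv:2610.15128.
- L. Weber, A. Bušić and J. Zhu (2024). Reinforcement learning and regret bounds for admission control. *ICML*.

## Appendix A. Proofs for Section 3

Let $\mathcal F_t$ be generated by the levels, actions, capacities and completed reviews of rounds $1,\dots,t$, together with any randomization used so far. Terms involving a level vanish in rounds with $J_t=0$.

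**Proof of Lemma 1.** Iterating (1) gives $D(b)=c_{\rm hold}\sum_{i\ge0}\mathbb E(b-C_1-\dots-C_i)^+$. This is convex in $b\in\mathbb Z$, so $\sigma$ is nonincreasing. Applying (1) at $B_t+A_t$ gives
$$\mathbb E\big[c_{\rm hold}B_t+D(B_{t+1})-D(B_t)\big]=\mathbb E\big[A_t\big(D(B_t+1)-D(B_t)-c_{\rm hold}\big)\big].$$
Sum over $t$, and add the expected review and error costs $\mathbb E[c_{\rm exp}A_t+c_e(1-A_t)(1-h^\star_{J_t})]$ of each round. ∎

**Proof of Lemma 2.** For $b<\bar B$, put $v_t^h(b):=\sigma(b)+G_t^h(b+1)-G_t^h(b)$. Then $v^h_{T+1}=\sigma$, and $v^h_t(b)=\sigma(-1)$ for every $b<0$. We claim that, for $0\le b<\bar B$,
$$
\begin{aligned}
\tau_t^h(b)&=\mathbb E\big[v^h_{t+1}(b-C_1)\big]-c_{\rm hold}/c_e,\\
v_t^h(b)&=\omega_0\tau^h_t(b)+\sum_{j=1}^K\omega_j\operatorname{med}\{\tau_t^h(b+1),h_j,\tau_t^h(b)\},
\end{aligned}\tag{4}
$$
where $\operatorname{med}$ is the median.

Differencing (1) gives $\sigma(b)=\mathbb E[\sigma(b-C_1)]-c_{\rm hold}/c_e$, which proves the first line. Suppose that $v^h_{t+1}$ is nonincreasing. Then so is $\tau_t^h$, and $\tau^h_t(0)\le\sigma(-1)$. For $l\le u$ we have $(u-y)^+-(l-y)^+=u-\operatorname{med}\{l,y,u\}$, so differencing (2) gives the second line. That line places $v_t^h(b)$ in $[\tau^h_t(b+1),\tau^h_t(b)]$. Hence $v^h_t$ is nonincreasing, which completes the backward induction.

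The map $(v_{t+1},h)\mapsto(\tau_t,v_t)$ in (4) is continuous and nondecreasing. Shifting $h$ and $v_{t+1}(0),\dots,v_{t+1}(\bar B-1)$ by a common amount $\pm\delta$ moves each output by at most $\delta$. It moves $\tau_t(0)$ by only $(1-\mu)\delta$, because the values at negative arguments are fixed.

By induction, $h'\le h+\delta$ implies $v_t^{h'}\le v_t^h+\delta$ and $\tau_t^{h'}\le\tau_t^h+\delta$. For $h=(1,\dots,1)$ we have $G^h_t=0$ and $v^h_t=\tau^h_t=\sigma$. Comparison with this vector shows that, for any $h$, both $v_t^h$ and $\tau_t^h$ lie between $\sigma-1$ and $\sigma$. This proves (ii). Since $v^h_T\le v^h_{T+1}$, monotonicity of the map shows that both sequences decrease as $T-t$ grows. This proves (i).

The limits $(\bar\tau^h,\bar v^h)$ form a fixed point of (4). They remain one when each $h_j$ is replaced by $\min\{h_j,\bar\tau^h(0)\}$, since no median changes. Starting from $v^{h'}_{T+1}=\sigma\ge\bar v^h$, induction gives $v_t^{h'}\ge\bar v^h-\delta$ for all $t$. The first line of (4) then yields (iii).

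Taking $h=(1,\dots,1)$ and $\delta=\tau>0$ in (iii) also gives $\bar\tau^{h'}(0)\ge\mu\tau$ for every $h'$. ∎

**Proof of Lemma 3.** For any $\mathcal F_{t-1}$-measurable vector $\eta\in[0,1]^K$, (2) gives
$$\mathbb E\Delta_t^\eta=\mathbb E\big[G_t^\eta(B_t)-G_{t+1}^\eta(B_{t+1})-A_t(\sigma(B_t)-\eta_{J_t})\big].\tag{5}$$
Summing with $\eta=h^\star$ and using Lemma 1 proves the equality.

By the preceding proof, $G_t^\star(b)-G_t^\star(0)$ converges to some $\bar G(b)\in[-\bar B,0]$ as $T-t\to\infty$. Also, $G^\star_t(0)-G^\star_{t+1}(0)$ converges to $\bar g:=\sum_j\omega_j(\bar\tau^\star-h_j^\star)^+$. Passing to the limit in (2), we obtain
$$\mathbb E\bar\Delta_t=\mathbb E\big[\bar g+\bar G(B_t)-\bar G(B_{t+1})-A_t(\sigma(B_t)-h^\star_{J_t})\big].$$
Thus any algorithm has expected savings $T\bar g-\mathbb E\bar G(B_{T+1})-\mathbb E\sum_t\bar\Delta_t$. This is at most $T\bar g+\bar B$ for the oracle and at least $T\bar g-\mathbb E\sum_t\bar\Delta_t$ for the learner. ∎

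## Appendix B. Proofs for Section 4.2

### B.1 Proof sketch

For Theorems 2 and 3, we run a second queue on the same arrivals and capacities. Comparing the two queues charges underestimation to the learner's deferrals and overestimation to those of the second queue. No event on which all confidence bounds hold is needed, which avoids the extra logarithm. Both sets of deferrals are limited by the service capacity, which gives the dependence on $\nu$.

For Theorem 1, we track the largest amount by which a confidence bound falls below $\min\{h_j^\star,\bar\tau^\star\}$. By Lemma 2(iii), the level responsible would be deferred at an empty queue. This deficit can therefore be large in only about $\log t$ of the first $t$ rounds, so it is small at some round in $[t/2,t)$. Between that round and $t$, the budget grows by only a constant, so the deficit is still small at $t$. From then on, almost every mistake is a deferral that costs exactly $h^\star_j-\bar\tau^\star$.

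### B.2 Notation

We write $\lesssim$ for inequality up to a universal constant. Let $f(x):=\min\{1,x^{-1/2}\}$, so that $\psi(x)=xf(x)$. We often use $\min\{1,x\}\le2\log(1+x)$.

No decision depends on an unrevealed label. We may therefore generate the successive revealed labels of each level from independent i.i.d. Bernoulli sequences that are independent of $(J_t,C_t)_{t\ge1}$ (Lattimore and Szepesvári, 2020, Section 4.6). For real $s,y>0$, the maximal Chernoff inequality (Ménard and Garivier, 2017, Appendix A) states that
$$\mathbb P\big(\exists n\ge s:\ \widehat h_{j,n}>h_j^\star,\ \operatorname{kl}(\widehat h_{j,n},h_j^\star)\ge y\big)\le e^{-sy}.\tag{6}$$
The same holds with $\widehat h_{j,n}<h^\star_j$.

Let $D_j$ be the total number of level-$j$ deferrals. Fewer than $\beta$ queries are pending whenever the algorithm defers. Hence
$$N_{j,t}\ge i-\beta\quad\text{if round $t$ contains the $i$th deferral of level }j.\tag{7}$$

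Put $\theta_{j,t}:=g_j(N_{j,t},\alpha_jO_{j,t-1})$, which is $\mathcal F_{t-1}$-measurable. An *update* is a unit increase of one arrival count or one label count. At most one arrival update takes $\theta_t$ to $\underline h_t$, and label updates then take $\underline h_t$ to $\theta_{t+1}$. Let $V$ be the sum of the absolute changes of the confidence bounds over all updates in the run. Finally, set
$$Z_j(x):=\sup_{n\ge0}\big(g_j(n,x)-h_j^\star\big)^+.$$
Lemmas 5–9, used below, are proved in Appendix B.6.

### B.3 Worst-case regret

For a sequence of vectors, write $\operatorname{var}(\eta):=\sum_{t=2}^T\|\eta_t-\eta_{t-1}\|_\infty$.

**Lemma 4 (Two-queue comparison).** *Let $\tilde\theta_t\in[0,1]^K$ be $\mathcal F_{t-1}$-measurable. Let $(B'_t,A'_t)$ be a second, initially empty queue, driven by the same $(J_t,C_t)$, that defers when $\tilde\theta_{J_t,t}<\tau_t^{\tilde\theta_t}(B'_t)$. Then*
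$$\mathbb E\sum_t\Delta_t^{\tilde\theta_t}\le\mathbb E\sum_t\Delta_t^{\theta_t}+\mathbb E\sum_t(A_t-A'_t)(\tilde\theta_{J_t,t}-\theta_{J_t,t})+\beta\,\mathbb E\big[\operatorname{var}(\theta)+\operatorname{var}(\tilde\theta)\big].$$

*Proof.* Let $\eta$ be either $\theta$ or $\tilde\theta$. Put $\Phi_t(h):=G_t^h(B_t)-G_t^h(B'_t)$, and let $\Delta'_t(h)$ be the decision gap of the second queue under $h$. Applying (5) to both queues gives
$$
\begin{aligned}
\mathbb E\sum_t\big[\Delta_t^{\eta_t}-\Delta'_t(\eta_t)\big]={}&\mathbb E\sum_t\big[\Phi_t(\eta_t)-\Phi_{t+1}(\eta_t)\big]+\mathbb E\sum_t(A_t-A_t')\eta_{J_t,t}\\
&-\mathbb E\sum_t\big[A_t\sigma(B_t)-A'_t\sigma(B'_t)\big].
\end{aligned}
$$
Since $\Phi_1=\Phi_{T+1}=0$, the first sum on the right equals $\sum_{t=2}^T[\Phi_t(\eta_t)-\Phi_t(\eta_{t-1})]$. By Lemma 2(ii) and $|B_t-B'_t|\le\beta$, its absolute value is at most $\beta\operatorname{var}(\eta)$. The last sum does not involve $\eta$. Subtract the identity for $\theta$ from that for $\tilde\theta$, and use $\Delta'_t(\tilde\theta_t)=0\le\Delta'_t(\theta_t)$. ∎

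The learner's action is optimal under $\underline h_t$. By Lemma 2(ii), the margin $\tau_t^h(b)-h_j$ is $2$-Lipschitz in $h$. Therefore
$$\Delta_t^{\theta_t}\le2\|\theta_t-\underline h_t\|_\infty,\qquad\text{and so}\qquad\sum_t\Delta_t^{\theta_t}\le2V.\tag{8}$$

**Proof of Theorem 3.** Take $\tilde\theta_t=h^\star$, so that the second queue is the oracle's. Replacing $\theta_{J_t,t}$ by $\underline h_{J_t,t}$ in Lemma 4 costs at most $V$. With Lemma 3 and (8), this gives
$$\frac{R_T}{c_e}\le\underbrace{\mathbb E\sum_tA_t(h^\star_{J_t}-\underline h_{J_t,t})^+}_{\rm(I)}+\underbrace{\mathbb E\sum_tA'_t(\underline h_{J_t,t}-h^\star_{J_t})^+}_{\rm(II)}+\underbrace{(\beta+3)\,\mathbb EV}_{\rm(III)}.$$

*Term (I).* A level with $\omega_jT<1$ contributes at most $\omega_jT\le2\log(1+\omega_jT)$. For any other level, apply Lemma 8 with $a=f(w_jT)$. Then $w_jTa^2\le1$ and $1/a\le1+\psi(w_jT)$, so the contribution is at most
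$$f(w_jT)\,\mathbb ED_j+\beta+7+7\psi(w_jT).$$
Here $\beta+7\lesssim\beta\log(1+\omega_jT)$. Since $f(w_jT)\le f(w_jt)$, Lemma 9 bounds the sum of the first terms. Thus $\mathrm{(I)}\lesssim\Psi_T(w)+\beta\Lambda_T$.

*Term (II).* The oracle's actions and the arrival counts are functions of $(J_t,C_t)_{t\ge1}$, so they are independent of the functions $Z_j$. Lemma 6(i) gives
$$\mathrm{(II)}\le27\,\mathbb E\sum_tA'_t\,f(\alpha_{J_t}O_{J_t,t}).$$
If $O_{j,t}\ge\omega_jt/2$, then $f(\alpha_jO_{j,t})\le\sqrt2f(w_jt)$, and Lemma 9 bounds the sum over these rounds. For the other rounds, the binomial Chernoff bound gives
$$\sum_t\mathbb P(J_t=j,\ O_{j,t}<\omega_jt/2)\le\sum_t\omega_je^{-\omega_jt/8}\le\min\{8,\omega_jT\}.$$
Thus $\mathrm{(II)}\lesssim\Psi_T(w)+\beta\Lambda_T$.

*Term (III).* Lemma 7(i) gives $\mathrm{(III)}\lesssim\beta\Lambda_T$. ∎

### B.4 Gap-dependent regret

**Proof of Theorem 2.** We use a two-sided version of the clipping argument of Saketos et al. (2026). Let $a=\gamma_T/4$ and $\tilde\theta_{j,t}:=\operatorname{med}\{h_j^\star-a,\theta_{j,t},h_j^\star+a\}$. Then $\operatorname{var}(\tilde\theta)\le V$.

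The margins under $\tilde\theta_t$ and $h^\star$ differ by at most $\gamma_T/2$. Every nonzero value of $\Delta^\star_t$ is at least $\gamma_T$, so $\Delta_t^\star\le2\Delta_t^{\tilde\theta_t}$. Moreover,
$$\tilde\theta_{j,t}-\theta_{j,t}=(h_j^\star-\theta_{j,t}-a)^+-(\theta_{j,t}-h_j^\star-a)^+.$$
Lemmas 3 and 4 and (8) therefore give
$$\frac{R_T}{c_e}\lesssim\mathbb E\sum_tA_t(h^\star_{J_t}-\underline h_{J_t,t}-a)^++\sum_{j=1}^K\mathbb E\sum_{i=1}^{O_{j,T}}\big(Z_j(i)-a\big)^++\beta\,\mathbb EV.$$
Level $j$ contributes at most $\omega_jT$ to each of the first two terms. Lemma 8 gives the other required bound on its contribution to the first. By independence, Lemma 6(i) and Jensen's inequality, its contribution to the second is at most
$$\mathbb E\int_0^{O_{j,T}}\min\Big\{\frac{27}{\sqrt x},\frac{180}{xa}\Big\}dx\le\frac{54+180\log(1+\omega_jTa^2)}a .$$
Lemma 7(i) bounds the last term. ∎

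### B.5 Instance-dependent regret

**Proof of Theorem 1.** Let $\Gamma$ be the minimum of $1$ and the nonzero distances between points of the finite set $\{h_j^\star:j\in[K]\}\cup\{\bar\tau^\star(b):0\le b<\bar B\}$. Fix $\varepsilon\in(0,\Gamma/8)$. In this proof, $O(1)$, $k_1$ and $k_2$ denote deterministic constants. They may depend on the instance, $z$ and $\varepsilon$, but not on $T$.

Put $h_j^\circ:=\min\{h_j^\star,\bar\tau^\star\}$ and define the *deficit*
$$d_t:=\max_j\,(h_j^\circ-\theta_{j,t})^+ .$$
By Lemma 5(iii), we can choose $\xi\in(0,\varepsilon/4]$ such that $|\ell(p,r)-\ell(p',r)|\le\varepsilon/2$ for all $r$ whenever $|p-p'|\le2\xi$. Let $n_0\ge1$ be the least integer such that $|\widehat h_{j,n}-h_j^\star|\le\xi$ for all $j$ and all $n\ge n_0$. Hoeffding's inequality gives $\mathbb En_0<\infty$.

Divide time into blocks of $m:=K(\beta+1)$ rounds. The deficit of a block is the deficit at its first round. Call a block a *sweep* if $C_t\ge1$ throughout and its levels are $1,\dots,K$ in order, each repeated $\beta+1$ times. This has probability $q_0:=\prod_j(\mu\omega_j)^{\beta+1}>0$, independently of the past. During a sweep, each level is either deferred at least once or accepted at an empty queue, because $\beta$ consecutive acceptances empty the queue.

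Let $\eta:=\mu\varepsilon/4$. Call a block starting at round $s$ *calm* if $\|\underline h_t-\theta_s\|_\infty\le\eta$ in each of its rounds $t$. A block contains at most $2m+\bar B$ updates. By Lemma 7(ii), all but $O(1)$ blocks are calm on every sample path.

**Step 1: at most $k_1(n_0+\log t)$ sweeps completed by round $t\le T$ have deficit above $\varepsilon$.**

Consider such a sweep that is calm. Let $s$ be its first round, and let level $j$ attain $d_s$. In each of its rounds $u$ we have $\underline h_u\ge h^\circ-(d_s+\eta)$ and $\underline h_{j,u}\le h_j^\circ-d_s+\eta$. Lemma 2(iii) gives
$$\tau_u^{\underline h_u}(0)-\underline h_{j,u}\ge\bar\tau^\star-(1-\mu)(d_s+\eta)-(\bar\tau^\star-d_s+\eta)\ge\mu d_s-2\eta>\frac{\mu\varepsilon}2.\tag{9}$$
So level $j$ cannot be accepted at an empty queue, and it must be deferred in some round $u$ of the sweep.

In that round, $\underline h_{j,u}<h_j^\star-3\varepsilon/4$. The radius is at most $(\log t)/N_{j,u}$, so Lemma 5(ii) shows that $N_{j,u}<n_0$ or $N_{j,u}<4\varepsilon^{-2}\log t$. By (7), each level has at most $\beta+n_0+4\varepsilon^{-2}\log t$ such deferrals. Summing over levels and adding the blocks that are not calm proves the claim.

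**Step 2: the deficit is eventually small.**

Let $t_0$ be the least positive integer such that the following hold for every $t\ge t_0$:

- $\omega_js/2\le O_{j,s-1}\le2\omega_js$ for all $j$ and all rounds $s\in[t/2,t]$;
- the interval $[t/2,t)$ contains at least $q_0t/(4m)$ sweeps.

This is a function of the infinite sequence $(J_t,C_t)_{t\ge1}$, and Chernoff bounds give $\mathbb Et_0<\infty$. Set $t_1:=\max\{t_0,e^{k_2n_0}\}$. We claim that, if $k_2\ge1$ is large enough,
$$d_t\le2\varepsilon\qquad\text{whenever }t_1\le t\le T.\tag{10}$$

Fix such a $t$. Since $n_0\le\log t$ and $t\ge e^{k_2}$, we have $k_1(n_0+\log t)<q_0t/(4m)$ for large $k_2$. By Step 1, some round $s\in[t/2,t)$ has $d_s\le\varepsilon$.

A level with $h_j^\circ\le2\varepsilon$ cannot violate (10). For any other level, $\theta_{j,s}>\varepsilon$. As $\alpha_jO_{j,s-1}\ge w_jt/4$, Lemma 5(iv) gives, for large $k_2$,
$$N_{j,t}\ge N_{j,s}\ge\frac{k_2n_0+\log(w_j/4)}{\log(2/\varepsilon)}\ge\max\{n_0,9\varepsilon^{-2}\}.$$
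The empirical means in $\theta_{j,s}$ and $\theta_{j,t}$ therefore differ by at most $2\xi$. Since $O_{j,t-1}\le8O_{j,s-1}$, the radius at $t$ exceeds that at $s$ by at most $(\log8)/N_{j,s}\le\varepsilon^2/4$. Lemma 5(ii) and the choice of $\xi$ yield
$$\theta_{j,t}\ge\theta_{j,s}-\varepsilon/2-\varepsilon/2\ge h_j^\circ-2\varepsilon .$$
This proves (10).

**Step 3: the expected number of bad rounds is bounded.**

By (10) and Step 1, at most $k_1(n_0+\log(t_1+m))$ sweeps have deficit above $2\varepsilon$. This bound has finite expectation, independent of $T$. The deficit of a block is determined before the block starts. Hence the expected number of such sweeps equals $q_0$ times the expected number of complete blocks with deficit above $2\varepsilon$, and the latter is $O(1)$. In every other calm complete block, $\underline h_t\ge h^\circ-3\varepsilon$.

Next, $\underline h_{j,t}>h_j^\star+\varepsilon$ requires $O_{j,t}\ge1$ and $Z_j(\alpha_jO_{j,t})>\varepsilon$. The count $O_{j,t}$ stays at each positive value for $1/\omega_j$ rounds on average. By independence and Lemma 6(ii), the expected number of such rounds is at most
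$$\omega_j^{-1}\sum_{i\ge1}\mathbb P\big(Z_j(\alpha_ji)>\varepsilon\big)=O(1).$$

Call round $t$ *good* if $h^\circ-3\varepsilon\le\underline h_t\le h^\star+\varepsilon$ and $\tau_t^\star(b)\le\bar\tau^\star(b)+\varepsilon$ for every $b<\bar B$. By Lemma 2(i), the last condition fails in only $O(1)$ rounds. Since $\bar\Delta_t=O(1)$, the rounds that are not good contribute $O(1)$ to $\mathbb E\sum_t\bar\Delta_t$.

**Step 4: the cost of good rounds.**

Consider a good round with $J_t=j\ne0$ and $B_t=b<\bar B$. Lemma 2(ii) and (iii) give
$$\bar\tau^\star(b)-3\varepsilon\le\tau_t^{\underline h_t}(b)\le\bar\tau^\star(b)+2\varepsilon.\tag{11}$$

If the learner accepts, then $h_j^\star+\varepsilon\ge\bar\tau^\star(b)-3\varepsilon$. The definition of $\Gamma$ forces $h_j^\star\ge\bar\tau^\star(b)$, so $\bar\Delta_t=0$.

If the learner defers, then $h_j^\circ-3\varepsilon<\bar\tau^\star(b)+2\varepsilon$, which forces $h_j^\circ\le\bar\tau^\star(b)$. When $h_j^\star\le\bar\tau^\star$, this again gives $\bar\Delta_t=0$. When $h_j^\star>\bar\tau^\star$, it gives $\bar\tau^\star(b)=\bar\tau^\star$, and hence $\bar\Delta_t=h_j^\star-\bar\tau^\star$.

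In this last case $\underline h_{j,t}<\bar\tau^\star+2\varepsilon<h_j^\star-\varepsilon$. So either $N_{j,t}<n_0$ or
$$N_{j,t}\operatorname{kl}(h_j^\star-\varepsilon,\bar\tau^\star+2\varepsilon)\le\log T.$$
Counting these deferrals with (7) and applying Lemma 3, we obtain
$$R_T\le c_e\sum_{j:\,h_j^\star>\bar\tau^\star}\frac{(h_j^\star-\bar\tau^\star)\log T}{\operatorname{kl}(h_j^\star-\varepsilon,\bar\tau^\star+2\varepsilon)}+O(1).$$
For small enough $\varepsilon$, the first term is at most $(1+\zeta)\mathcal L^\star\log T$. ∎

### B.6 Technical lemmas

**Lemma 5 (The lower confidence bound).**

*(i) If $q'\le q\le p$, then $\sqrt{\operatorname{kl}(p,q')}\ge\sqrt{\operatorname{kl}(p,q)}+q-q'$.*

*(ii) If $r\le r'$, then $0\le\ell(p,r)-\ell(p,r')\le\sqrt{r'-r}$. Also, $p-\sqrt r\le\ell(p,r)\le\min\{p,e^{-r}\}$.*

*(iii) The value $\ell(p,r)$ is a uniformly continuous function of $(p,1/(1+r))$.*

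*(iv) If $g_j(n,x)>\varepsilon>0$, then $n\ge\log x/\log(2/\varepsilon)$.*

*Proof.* For $0<q<p$, the inequality $\operatorname{kl}(p,q)\le(p-q)^2/(q(1-q))$ gives
$$-\partial_q\sqrt{\operatorname{kl}(p,q)}=\frac{p-q}{2q(1-q)\sqrt{\operatorname{kl}(p,q)}}\ge\frac1{2\sqrt{q(1-q)}}\ge1 .$$
This proves (i). For $p>0$, the number $q=\ell(p,r)$ is the unique root of $\operatorname{kl}(p,q)=r$ in $(0,p]$, while $\ell(0,r)=0$. Part (ii) follows from (i) and $\operatorname{kl}(p,q)\le\operatorname{kl}(1,q)=-\log q$.

Strict monotonicity in $q$ makes the root continuous for $p>0$ and $0<r<\infty$. The bounds in (ii) extend continuity to $p=0$, $r=0$ and $r=\infty$. Compactness gives (iii).

Finally, $g_j(n,x)>\varepsilon$ implies $\log(x/n)\le n\log(1/\varepsilon)$ by (ii). Hence $x\le n\varepsilon^{-n}\le(2/\varepsilon)^n$. ∎

The first part of the next lemma adapts the peeling argument of Ménard and Garivier (2017). The second corresponds to the summability estimate of Honda (2019).

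**Lemma 6 (Overestimation).** *Let $x>0$ and $\varepsilon\in(0,1)$.*

*(i) We have $\mathbb P(Z_j(x)>\varepsilon)\le180/(x\varepsilon^2)$. Hence $\mathbb EZ_j(x)\le27f(x)$, and $\mathbb E(Z_j(x)-a)^+\le180/(xa)$ for $a>0$.*

*(ii) There are $k,\chi>0$, depending only on $\varepsilon$, such that $\mathbb P(Z_j(x)>\varepsilon)\le kx^{-1-\chi}$.*

*Proof.* By Lemma 5(i), $g_j(n,x)>h_j^\star+\varepsilon$ implies $\widehat h_{j,n}>h_j^\star$ and
$$\operatorname{kl}(\widehat h_{j,n},h_j^\star)\ge y(n):=\Big(\sqrt{\log_+(x/n)/n}+\varepsilon\Big)^2.$$
The function $y$ is nonincreasing on $(0,\infty)$.

(i) We may assume that $X:=x\varepsilon^2\ge e$. Put $L=\log X$, $\lambda=1+1/L\le2$, and $s_i=\lambda^i/(L\varepsilon^2)$ for $i\in\mathbb Z$. By (6), the probability that the event above occurs for some $n\in(s_i/\lambda,s_i]$ is at most $\exp(-s_iy(s_i)/\lambda)$.

Write $u=\lambda^i$, $v=u/L$ and $l=\log_+(X/v)$. Since $l+v\ge L-\log v+v\ge L$,
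$$s_iy(s_i)=(\sqrt l+\sqrt v)^2\ge l+\sqrt{v(l+v)}\ge\log(LX/u)+\sqrt u .$$
We have $(LX)^{1-1/\lambda}\le e^2$, $ue^{-\sqrt u}\le1$ and $1/\lambda\ge1/2$. Therefore
$$e^{-s_iy(s_i)/\lambda}\le(LX)^{-1/\lambda}\big(ue^{-\sqrt u}\big)^{1/\lambda}\le\frac{e^2}{LX}\sqrt u\,e^{-\sqrt u/2}\le\frac{3e^2}{LX}\lambda^{-|i|/2}.$$
Since $1-\lambda^{-1/2}\ge1/(4L)$, the sum over $i$ is at most $24e^2/X\le180/X$. Integrating this tail and using $Z_j\le1$ gives the two expectation bounds.

(ii) By Lemma 5(iv), only $n\ge\log x/\log(2/\varepsilon)$ can contribute. By (6), each such $n$ contributes at most $e^{-ny(n)}\le(n/x)e^{-n\varepsilon^2}$. Take $\chi=\varepsilon^2/(2\log(2/\varepsilon))$ and $k=\sum_{n\ge1}ne^{-n\varepsilon^2/2}$. ∎

**Lemma 7 (Variation).** *(i) We have $\mathbb EV\le9\Lambda_T$. (ii) For each $\eta>0$, the number of updates that move the bound of a given level by more than $\eta$ is at most a constant depending only on $\eta$.*

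*Proof.* (i) An arrival cannot raise a bound. Consider the $n$th label $Y$ of level $j$, with $n\ge2$. Put $q=g_j(n-1,x)$ and $q'=((n-1)q+Y)/n\le\widehat h_{j,n}$. Joint convexity of $\operatorname{kl}$ gives
$$n\operatorname{kl}(\widehat h_{j,n},q')\le(n-1)\operatorname{kl}(\widehat h_{j,n-1},q)\le\log_+(x/n)+\frac1{n-1}.$$
By Lemma 5(ii), $g_j(n,x)\le q'+(n(n-1))^{-1/2}\le q+3/n$. The first label also raises the bound by at most $3/n$.

The total increase at level $j$ is thus at most $3\log_2(1+O_{j,T})$. The bound starts at zero and stays nonnegative, so its total decrease is no larger. Jensen's inequality completes the proof.

(ii) For $n\ge2$, the $n$th arrival changes the radius by at most $1/(n-1)$. The $n$th label changes the empirical mean by at most $1/n$. It changes the radius from $r$ to some $r'$ with $0\le r-r'\le(1+r)/n$, and hence changes $1/(1+r)$ by at most $1/n$. Now apply Lemma 5(iii). ∎

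**Lemma 8 (Widths on deferred rounds).** *For every level $j$ and every $a>0$,*
$$\mathbb E\sum_{t:\,J_t=j}A_t(h_j^\star-\underline h_{j,t}-a)^+\le\min\{\beta,\omega_jT\}+\frac{5+2\log(1+w_jTa^2)}a .$$

*Proof.* The first $\beta$ deferrals account for the first term. Put
$$X=\alpha_jO_{j,T},\qquad S_n=\sup_{n'\ge n}(h_j^\star-\widehat h_{j,n'})^+,\qquad W_n=\sqrt{\log_+(X/n)/n}.$$
Both sequences are nonincreasing. By (7) and Lemma 5(ii), deferral number $\beta+n$ contributes at most $(S_n-a/2)^++(W_n-a/2)^+$.

By (6) and Pinsker's inequality,
$$\mathbb E\sum_{n\ge1}(S_n-a/2)^+\le\int_{a/2}^\infty\sum_{n\ge1}e^{-2nu^2}du\le\int_{a/2}^\infty\frac{du}{2u^2}=\frac1a .$$
If $W_n>u$, then $e^{nu^2}-1\le nu^2e^{nu^2}<Xu^2$, so $n<u^{-2}\log(1+Xu^2)$. For $u\ge a/2$ we have $\log(1+Xu^2)\le\log(1+Xa^2)+2\log(2u/a)$. Hence
$$\sum_{n\ge1}(W_n-a/2)^+\le\int_{a/2}^\infty\frac{\log(1+Xu^2)}{u^2}du\le\frac{4+2\log(1+Xa^2)}a .$$
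Apply Jensen's inequality with $\mathbb EX=w_jT$. ∎

**Lemma 9 (Capacity).** *Under the hypothesis of Theorem 3, any algorithm that defers only when $B_t<\beta$ satisfies*
$$\mathbb E\sum_tA_tf(w_{J_t}t)\le4\Psi_T(w)+2\beta\Lambda_T .$$

*Proof.* For each $j$, we have $w_j\sum_tf(w_jt)\le\int_0^{w_jT}f\le2\psi(w_jT)$. The levels with $w_j=\omega_j$ therefore contribute at most $2\Psi_T(w)$.

Any other level has $w_j=z<\omega_j$. If one exists, then $\sum_jw_j<1-\omega_0$, so the hypothesis gives $\nu\le\sum_jw_j$. At most $\min\{C_t,\beta\}$ queries are served in round $t$, so $\mathbb EA_t\le\nu+\mathbb EB_{t+1}-\mathbb EB_t$. The sequence $f(zt)$ is nonincreasing and at most $1$, so summation by parts gives
$$\sum_tf(zt)\,\mathbb EA_t\le\nu\sum_tf(zt)+\max_{t\le T+1}\mathbb EB_t\le\sum_jw_j\sum_tf(w_jt)+\sum_j\min\{\beta,\omega_jT\}.$$
The right side is at most $2\Psi_T(w)+2\beta\Lambda_T$. ∎

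### B.7 Extension to unknown arrival and service distributions

Suppose that $c_{\rm hold}>0$ and that $\min\{C_t,\bar B\}$, whose law we denote by $\rho$, is observed after every round. Following Saketos et al. (2026, Appendix B.6), compute the thresholds from the empirical laws $\widehat\omega_t$ and $\widehat\rho_t$, based on $t$ and $t-1$ samples respectively. Accept until a positive capacity has been seen. For $z=1$, the confidence bounds do not involve $\omega$ or $\rho$.

**Theorem 5 (Unknown distributions).** *This version of `KL-PBD+`, with $z=1$, satisfies the bound of Theorem 1. It also satisfies $R_T\le k\,\Psi_T(\omega)$, where $k$ depends only on the costs, $\bar B$ and $\mu$.*

*Proof.* We use the uniform stability lemma of Saketos et al. (2026, Appendix B.6). It implies that, if $\widehat\rho_t$ gives mass at least $\mu/2$ to positive capacities, then for every accuracy vector the thresholds computed from the empirical and true laws differ by at most
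$$e_t:=k'\big(\|\widehat\omega_t-\omega\|_1+\|\widehat\rho_t-\rho\|_1\big).$$
Here $k'$ depends only on the costs, $\bar B$ and $\mu$. In the remaining rounds, including the first, put $e_t:=2-\sigma(\bar B-1)\ge1$, which bounds every decision gap. Round $t$ is of this second kind with probability at most $e^{-(t-1)\mu/8}$. We repeat the preceding proofs with $\bar B$ in place of $\beta$.

In Appendix B.3, the first bound in (8) gains the term $e_t\mathbf 1\{J_t\ne0\}$, and nothing else changes. We have $\mathbb E|\widehat\omega_{j,t}-\omega_j|\le2\omega_jf(\omega_jt)$, and the error in coordinate $0$ is at most the sum of the others. Also, $\widehat\rho_t$ is independent of $J_t$, and $\mathbb E\|\widehat\rho_t-\rho\|_1\le\sqrt{\bar B/(t-1)}$. The added terms therefore have total expectation $O(\Psi_T(\omega)+(1-\omega_0)\sqrt T)$. Both $(1-\omega_0)\sqrt T$ and $\Lambda_T$ are at most $\Psi_T(\omega)$, which proves the worst-case bound.

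In Appendix B.5, let $t_2$ be the last round of the infinite sequence with $e_t>\mu\varepsilon/4$. It has finite mean by Hoeffding's inequality. Replace $n_0$ by $\max\{n_0,t_2\}$.

- In Step 1, count the blocks starting by round $n_0$ separately. In later blocks, the margin in (9) exceeds $e_t$, so the argument applies as written.
- Steps 2 and 3 are unchanged.
- In Step 4, discard the first $n_0$ rounds and widen both sides of (11) by $\varepsilon$. Since $6\varepsilon<\Gamma$, the same conclusions follow, with $\bar\tau^\star+3\varepsilon$ inside the divergence. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof sketch

We bound the savings of the oracle from below and those of the learner from above. This avoids locating the oracle's thresholds, which move with the instance. Each level with $\omega_j\le\mu$ is made worth deferring independently, with a probability small enough to keep the expected load below $\mu$. A level with $\omega_j>\mu$ supplies that much load by itself. Among those levels we hide a single one that is worth deferring, as in the bandit lower bound of Auer et al. (2002).

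### C.2 Common ingredients

We measure regret in units of $c_e$ and put $m_\tau:=\min\{\tau,1-\tau\}$. Since $\sigma(b)\le\tau$ for $b\ge0$, the expected savings of any algorithm under $h$ are at most
$$\sum_j(\tau-h_j)\,\mathbb E_hD_j.\tag{12}$$

Let $S$ be a set of levels with $h_j\le\tau$, and let $W=\sum_{j\in S}\omega_j$. Consider the policy that defers exactly when $J_t\in S$ and $B_t=0$. Under this policy, $p_t:=\mathbb P(B_t=0)$ satisfies $p_1=1$ and $p_{t+1}=\mu+(1-\mu)(1-W)p_t$. By induction $p_t\ge\mu/(\mu+W)$, and so
$$G_1^h(0)\ge\frac{\mu T}{\mu+W}\sum_{j\in S}\omega_j(\tau-h_j).\tag{13}$$

Finally, let $n>0$ and $\delta=m_\tau f(n)/2$. Let $\mathbb P_\pm$ be the laws of the history under two instances that differ only in that $h_j=\tau\pm\delta$. We have
$$\operatorname{kl}(\tau+\delta,\tau-\delta)\le\frac{4\delta^2}{(\tau-\delta)(1-\tau+\delta)}\le\frac{16\delta^2}{m_\tau}\le2f(n)^2.$$
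Only level-$j$ labels distinguish the two instances, and at most $D_j$ of them are revealed. The chain rule and Pinsker's inequality give
$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le f(n)\sqrt{\mathbb E_+D_j}.\tag{14}$$

### C.3 Worst-case regret lower bound

**Proof of Theorem 4.** Fix an algorithm, and let $R$ be its worst-case regret.

*Levels with $\omega_j\le\mu$.* Let $I$ be the set of these levels that have $w_j>0$. For $j\in I$, put $\delta_j=m_\tau f(w_jT)/2$ and $q_j=w_j/(4\omega_j)\le1/4$. Include each $j\in I$ in a random set $S$ independently with probability $q_j$. Set $h_j=\tau-\delta_j$ on $S$, $h_j=\tau+\delta_j$ on $I\setminus S$, and $h_j=\tau$ elsewhere.

We have $\mathbb E[W\mid j\in S]\le\omega_j+\sum_iw_i/4\le5\mu/4$. By (13) and Jensen's inequality, the average savings of the oracle are at least
$$\frac49\sum_{j\in I}q_j\omega_j\delta_jT=\frac19\sum_{j\in I}\delta_jw_jT.$$

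For the learner, fix $j\in I$, condition on the other coordinates, and put $d=\mathbb E_+D_j$. Under either instance, $\mathbb ED_j=\omega_j\sum_t\mathbb Ea_t$, where $a_t\in[0,1]$ is the probability of deferring given $\mathcal F_{t-1}$ and $J_t=j$. This is the same function of the history under both instances. So (14) gives $\mathbb E_-D_j\le d+\omega_jTf(w_jT)\sqrt d$, and
$$q_j\mathbb E_-D_j-(1-q_j)d\le\frac{w_jTf(w_jT)}4\sqrt d-\frac d2\le\frac{(w_jTf(w_jT))^2}{32}\le\frac{w_jT}{32}.$$
By (12), the average savings of the learner are at most $\frac1{32}\sum_{j\in I}\delta_jw_jT$. Therefore
$$R\ge\Big(\frac19-\frac1{32}\Big)\frac{m_\tau}2\sum_{j\in I}\psi(w_jT)\ge\frac{m_\tau}{26}\sum_{j:\,\omega_j\le\mu}\psi(w_jT).\tag{15}$$

*Levels with $\omega_j>\mu$.* Suppose that there are $k\ge1$ of them. Put $n=\mu T/k$ and $\delta=m_\tau f(n)/2$. Let $\mathbb P_+$ correspond to the instance with every accuracy equal to $\tau+\delta$. If $\mathbb E_+D_j\ge n/64$ for each of the $k$ levels, then (12) gives $R\ge\delta\mu T/64$.

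Otherwise, fix one of them with $\mathbb E_+D_j<n/64$. Let $\mathbb P_-$ correspond to lowering its accuracy to $\tau-\delta$, and let $G$ be the expected savings of the oracle on that instance. By (13), $G\ge\delta\mu T/2$. Let $N=\lceil n/16\rceil$. We claim that
$$\mathbb P_-(D_j\ge N)\le\frac12,\qquad\mathbb E_-\min\{D_j,N\}\le\frac n8.$$

- If $n\le16$, then $N=1$. The two instances cannot be distinguished before the first deferral of level $j$. Both quantities therefore equal $\mathbb P_+(D_j\ge1)<n/64$.
- If $n>16$, then $N\le n/8$. Markov's inequality and (14) give $\mathbb P_-(D_j\ge N)\le1/4+1/8$.

Under $\mathbb P_-$, the savings up to the $N$th deferral of level $j$, or up to round $T$ if there is none, are at most $\delta\min\{D_j,N\}$. If that deferral occurs in round $s$, the conditional expected savings afterwards are at most $G^h_{s+1}(B_{s+1})\le G^h_{s+1}(0)\le G$, by Lemma 2(ii) and (2). Hence
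$$R\ge G-\frac{\delta n}8-\frac G2\ge\frac{\delta\mu T}8.$$

In both cases $R\ge\delta\mu T/64=m_\tau k\psi(n)/128$. Since $\psi$ is concave and nondecreasing and $\sum_jw_j\le\mu$,
$$R\ge\frac{m_\tau}{128}\sum_{j:\,\omega_j>\mu}\psi(w_jT).\tag{16}$$
This also holds when there is no such level. Together, (15) and (16) give $154R\ge m_\tau\Psi_T(w)$. ∎

### C.4 Suboptimality of `KL-PBD`

**Proof of Proposition 1.** (i) Here $\sigma(-1)=1$, $\sigma(0)=\tau=7/8$ and $\sigma(1)=3/4$. Lemma 2(iii), with $h=1$ and $\delta=\tau-h^\star$, gives $\bar\tau^\star\ge(\tau+h^\star)/2\ge h^\star$. Thus $\mathcal L^\star=0$.

For $h=0$, the recursion (4) has a fixed point with thresholds $(13/20,1/5)$ and $v=(17/40,1/10)\le\sigma$. By monotonicity, $\tau_t^h(0)\ge\tau_t^h(1)\ge1/5$ for all $h$ and $t$.

For $t\le\phi/2$, Lemma 5(ii) shows that the confidence bound of `KL-PBD` is at most $e^{-2}<1/5$. The algorithm therefore defers whenever it can, and from each queue state the next state is $1$ with probability at least $1/4$. So in every round $2\le t\le\phi/2$, it defers at $B_t=1$ with probability at least $1/8$. Such a deferral has gap at least $h^\star-\sigma(1)$. Lemma 3 gives the stated bound.

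(ii) The queue stays empty and the threshold is $1/2$. Take $h^\star=1/2+\frac14\sqrt{\phi/T}$. Since $\operatorname{kl}(p,1/2)\le4(p-1/2)^2$, acceptance after $n\le T$ labels requires $n\ge1$ and
$$\widehat h_{1,n}-h^\star\ge\tfrac12\sqrt{\phi/n}-\tfrac14\sqrt{\phi/T}\ge\tfrac14\sqrt{\phi/n}.$$
By (6) and Pinsker's inequality, this occurs for some $n\in[2^i,2^{i+1})$ with probability at most $e^{-\phi/16}$. With probability at least $1-(1+\log_2T)e^{-\phi/16}=1-o(1)$, all $T$ queries are therefore deferred. Each has gap $\frac14\sqrt{\phi/T}$, which proves the claim. ∎
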